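# Deep Structured Teams with Correlated and Non-Gaussian Noise: Scale-Free Filters, Optimal Control and a Converse Separation Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic deep structured teams in which each of $n$ agents observes its own noisy measurement and $k$ shared linear regressions of all measurements. Arabneydi and Aghdam solved this problem for i.i.d. Gaussian noise and left open whether a low-dimensional solution exists for non-i.i.d. noise. We keep the initial state, disturbances and measurement noises independent of one another and across time, but allow each to have an arbitrary joint law across agents. We identify a class of noise models, called *matched*, for which two Riccati equations, a local filter and a global filter attain the centralized optimum at every finite $n$. The filters may be nonlinear. The class includes Gaussian noise with an arbitrary positive definite covariance across agents, provided that all noise covariances share it as a Kronecker factor. Two regressions then suffice, and each added common factor of arbitrary finite-variance law requires at most one more. We also prove a converse. Suppose that the noises have positive, sufficiently regular densities, the influence factors are nonzero, and $k\le n-2$. If the separation principle holds for every plant, with costs allowed to involve all $k$ regressions, then the noise is matched. The same conclusion follows if the decentralized and centralized optimal costs agree for every such plant.

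## I. Introduction

Power grids, robot fleets and sensor networks contain too many agents for every measurement to reach every controller. A practical alternative is to broadcast a few weighted averages and let each agent combine them with its own data. The uncertainty in such networks is seldom independent or identically distributed. Neighbors face the same weather, sensors differ in quality, and common shocks have heavy tails.

Restricting information usually makes optimal control difficult. Affine strategies are optimal for linear quadratic Gaussian teams with partially nested information [2], but can be suboptimal otherwise [3]. Systems coupled through aggregates are an exception. Exact low-dimensional solutions are known for mean-field teams [4], low-rank coordination [5], deep structured teams with several features [6], and network-coupled subsystems [7]. In these solutions the relevant aggregates of the state are known exactly.

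The closest work to ours is that of Arabneydi and Aghdam [1], where the shared aggregate is itself noisy. For i.i.d. Gaussian noise, their main theorem gives the optimal strategy in terms of two Riccati equations and two Kalman filters whose dimensions do not depend on the number of agents. They leave open whether such a representation exists for general non-i.i.d. random variables.

In this paper, we determine how far their theorem extends. Theorem 1 establishes it for matched noise, which permits arbitrary correlation across agents, sub-populations with different statistics, and non-Gaussian aggregate noise. The proof uses an orthogonal gauge transformation for control and an oblique one for estimation, so the noise covariance need not commute with the coupling. Theorem 2 shows that, under a regularity assumption, no other noise model admits a separation principle for all plants, whatever filters are used. In particular, with one shared regression and regular noise that is independent across agents, it is necessary that the noise be Gaussian with equal covariances.

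Several ingredients have precedents. The orthogonal gauge and the model with several features come from [1], [6]. Splitting the state into controlled and noise-driven parts is standard, and is used in [8] for non-Gaussian teams with major and minor agents. That a separable covariance can make other measurements irrelevant is known in geostatistics as autokrigeability [9], and a related matching condition decentralizes spatially invariant Kalman filters [10]. Our converse belongs to the tradition of characterizing Gaussian laws by regression properties [11], [12], and uses a small-noise version of Tweedie's formula (see [13, Appendix B]). The usual hypothesis there is that an estimator is linear, whereas we restrict only the data on which it depends. Encoding messages in the digits of a small action goes back to [14], [15].

Section II states the model and two problems. Section III derives the filters and the structure of the noise in five steps. Section IV contains the main results, and Section V concludes.

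## II. Problem formulation

We write $\mathbb N_n=\{1,\dots,n\}$ and $x_{1:t}=(x_1,\dots,x_t)$. The symbols $\mathbf I$, $e_j$, $\otimes$ and $\dagger$ denote the identity matrix, a standard basis vector, the Kronecker product and the pseudo-inverse. Joint variables are stacked as $\mathbf x=\operatorname{vec}(x^1,\dots,x^n)$. The *support* of a set of vectors in $\mathbb R^n$ is the set of indices at which at least one of them is nonzero.

Consider $n$ agents and a feature matrix $F\in\mathbb R^{n\times k}$ with rows $F_i$, normalized so that $F^\top F=n\mathbf I$. Its first column $\boldsymbol\alpha=(\alpha_i)$ contains the influence factors. Define the deep states
$$\bar x^j_t=\frac1n\sum_{i=1}^nF_{ij}x^i_t,\qquad \bar{\mathbf x}_t=\operatorname{vec}(\bar x^1_t,\dots,\bar x^k_t),$$
and define deep actions, observations and noises in the same way. Let $\mathcal K=\ker F^\top$ and $\Pi=\boldsymbol\alpha\boldsymbol\alpha^\top/n$.

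Agent $i$ starts from $x^i_1=E_0w^i_0$ and obeys
$$
\begin{aligned}
x^i_{t+1}&=A_tx^i_t+B_tu^i_t+E_tw^i_t+\alpha_i(\bar A_t\bar x^1_t+\bar B_t\bar u^1_t+\bar E_t\bar w^1_t),\\
y^i_t&=C_tx^i_t+S_tv^i_t+\alpha_i(\bar C_t\bar x^1_t+\bar S_t\bar v^1_t).
\end{aligned}\tag{1}
$$
We call $\mathbf w_0,\mathbf w_1,\dots$ and $\mathbf v_1,\mathbf v_2,\dots$ the *sources*. They are mutually independent and square integrable, and all except possibly $\mathbf w_0$ have zero mean. The joint law of a source across agents is arbitrary. These laws form the *noise model*.

The team cost is
$$J=\mathbb E\sum_{t=1}^T\Big[\frac1n\sum_{i=1}^n\big((x^i_t)^\top Q_tx^i_t+(u^i_t)^\top R_tu^i_t\big)+\bar{\mathbf x}_t^\top\bar Q_t\bar{\mathbf x}_t+\bar{\mathbf u}_t^\top\bar R_t\bar{\mathbf u}_t\Big].\tag{2}$$
Put $\mathbf A_t=\mathbf I_k\otimes A_t+e_1e_1^\top\otimes\bar A_t$, and define $\mathbf B_t,\mathbf E_t,\mathbf C_t,\mathbf S_t$ likewise. Put $\mathbf Q_t=\mathbf I_k\otimes Q_t+\bar Q_t$ and $\mathbf R_t=\mathbf I_k\otimes R_t+\bar R_t$.

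**Assumption 1.** The cost matrices are symmetric, with $Q_t,\mathbf Q_t\succeq0$ and $R_t,\mathbf R_t\succ0$.

A *plant* is any choice of the horizon $T$, the dimensions $d_x,d_u,d_y$, and the matrices above that satisfies Assumption 1. The information structure is imperfect deep state sharing:
$$u^i_t=g^i_t(y^i_{1:t},\bar{\mathbf y}_{1:t}),\tag{IDSS}$$
where the control laws are Borel and the actions are square integrable. Let $J^*$ be the infimum of $J$ over these strategies. Let $J^c\le J^*$ be the infimum over centralized strategies, which may use all of $\mathbf y_{1:t}$. The model of [1] has $k=1$, $E_0=\mathbf I$ and i.i.d. Gaussian noise.

Starting from $P_{T+1}=0$, define the local Riccati equation
$$\theta_t=-(R_t+B_t^\top P_{t+1}B_t)^{-1}B_t^\top P_{t+1}A_t,\qquad P_t=Q_t+A_t^\top P_{t+1}(A_t+B_t\theta_t).\tag{3}$$
The same recursion with $\mathbf A_t,\mathbf B_t,\mathbf Q_t,\mathbf R_t$ defines $\bar\theta_t$ and $\bar P_t$. An IDSS strategy is *separated* if
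$$u^i_t=\theta_t\hat x^i_t+(F_i\otimes\mathbf I)(\bar\theta_t-\mathbf I_k\otimes\theta_t)z^i_t,\tag{4}$$
where $\hat x^i_t$ and $z^i_t$ are any Borel functions of the information of agent $i$. These estimators may be nonlinear and may use unlimited memory.

The optimal strategy of [1] has the form (4), and its estimators equal the centralized ones. Thus i.i.d. Gaussian noise has the following two properties.

- **(P1) Separation.** For every plant, the infimum of $J$ over separated strategies is $J^*$.
- **(P2) Centralized performance.** For every plant, $J^*=J^c$.

**Problem 1.** Find optimal IDSS strategies for noise that is not i.i.d. Gaussian, using Riccati equations and filters whose state dimensions depend only on $k$ and $d_x$.

**Problem 2.** Determine the noise models that satisfy (P1) or (P2).

## III. Derivation of the filters and the noise structure

We begin with a standard fact. The state and output of a linear system each split into a *known part* and a *noise part*. The known part is the response to the actions and the initial mean, and the noise part is the response to the centered sources. The *filter* of the system returns the known part of the state plus the conditional mean of its noise part, given the noise part of the outputs so far. It is a fixed function of the past actions and the available outputs. For Gaussian sources it is the Kalman filter.

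**Lemma 1 (Centralized solution).** Under every centralized strategy, $\mathbb E[\mathbf x_t\mid\mathbf y_{1:t}]$ is the output of the filter of the joint system (1). The cost $J^c$ is attained by the formula (4) with $\hat x^i_t=\mathbb E[x^i_t\mid\mathbf y_{1:t}]$ and $z^i_t=\mathbb E[\bar{\mathbf x}_t\mid\mathbf y_{1:t}]$.

*Proof.* The known parts at time $t$ are functions of $\mathbf u_{1:t-1}$. By induction, $\mathbf y_{1:t}$ and its noise part generate the same $\sigma$-field. This proves the first claim and shows that the estimation error does not depend on the strategy.

Let $\Theta_t$ be the optimal state-feedback gain of the joint system. For $t\ge1$, the source $\mathbf w_t$ is centered and independent of $(\mathbf x_t,\mathbf u_t)$. The estimation error is orthogonal to functions of $\mathbf y_{1:t}$. Completing the square therefore gives
$$J=\text{const}+\sum_{t=1}^T\mathbb E\big[(\mathbf u_t-\Theta_t\hat{\mathbf x}_t)^\top W_t(\mathbf u_t-\Theta_t\hat{\mathbf x}_t)\big],\qquad W_t\succ0.$$

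To find $\Theta_t$, extend $F$ to $n$ orthogonal columns of squared length $n$. In terms of the resulting regressions, the dynamics and cost split into one system with matrices $(\mathbf A_t,\mathbf B_t,\mathbf Q_t,\mathbf R_t)$ and $n-k$ systems with matrices $(A_t,B_t,Q_t,R_t)$. Hence $\Theta_t$ acts as $\bar\theta_t$ on the first $k$ regressions and as $\theta_t$ on the others, which is (4). ∎

Steps 1 and 2 below construct the filters. Steps 3–5 recover the noise structure from (P1) or (P2).

### A. Step 1: Oblique gauge transformation

A *frame* consists of a matrix $G\in\mathbb R^{n\times k}$ with $F^\top G=n\mathbf I$, and a basis $\mathcal U$ of $\mathcal K$ partitioned into blocks $\mathcal U_1,\dots,\mathcal U_m$ with pairwise disjoint supports. The supports play the role of sub-populations. The columns of $G$ together with $\mathcal U$ form a basis of $\mathbb R^n$, so every joint vector has a unique expansion
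$$\boldsymbol\omega=(G\otimes\mathbf I)\bar{\boldsymbol\omega}+\sum_{\nu\in\mathcal U}\nu\otimes\xi^\nu.\tag{5}$$

**Definition 1 (Matched noise).** A source $\boldsymbol\omega$ *factorizes* in a frame if:

1. $\bar{\boldsymbol\omega}$ and the vectors $\xi^\nu$, $\nu\in\mathcal U$, are mutually independent;
2. within each block that has at least two vectors, the $\xi^\nu$ are Gaussian with a common covariance.

The noise model is *matched* to $F$ if all sources factorize in one frame that satisfies $Ge_1=\boldsymbol\alpha$.

The law of $\bar{\boldsymbol\omega}$ is unrestricted, and the basis need not be orthogonal. The covariances in item 2 may depend on the source and on the block $c$. We denote them by $\Sigma^{w,c}_t$ and $\Sigma^{v,c}_t$.

For matched noise, let $G_i$ be the $i$-th row of $G$ and define
$$\Delta x^i_t=x^i_t-(G_i\otimes\mathbf I)\bar{\mathbf x}_t,$$
and likewise $\Delta u^i_t,\Delta y^i_t,\Delta w^i_t,\Delta v^i_t$. The gauge of [1], [6] is the case $G=F$. Since $F^\top\boldsymbol\alpha=ne_1$, equation (1) gives
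$$\bar{\mathbf x}_{t+1}=\mathbf A_t\bar{\mathbf x}_t+\mathbf B_t\bar{\mathbf u}_t+\mathbf E_t\bar{\mathbf w}_t,\qquad\bar{\mathbf y}_t=\mathbf C_t\bar{\mathbf x}_t+\mathbf S_t\bar{\mathbf v}_t.\tag{6}$$
Since $G_ie_1=\alpha_i$, the coupling terms cancel in the auxiliary variables:
$$\Delta x^i_{t+1}=A_t\Delta x^i_t+B_t\Delta u^i_t+E_t\Delta w^i_t,\qquad\Delta y^i_t=C_t\Delta x^i_t+S_t\Delta v^i_t.\tag{7}$$
The initial states are $\bar{\mathbf x}_1=(\mathbf I_k\otimes E_0)\bar{\mathbf w}_0$ and $\Delta x^i_1=E_0\Delta w^i_0$.

### B. Step 2: Local and global filters

Let $z_t$ and $\Delta\hat x^i_{t|t}$ be the outputs of the filters of (6) and (7), respectively.

**Lemma 2 (Decoupled estimation).** For matched noise and any centralized strategy,
$$z_t=\mathbb E[\bar{\mathbf x}_t\mid\mathbf y_{1:t}],\qquad\Delta\hat x^i_{t|t}=\mathbb E[\Delta x^i_t\mid\mathbf y_{1:t}].$$
If $i$ belongs to the support of a block $c$ with at least two vectors, then
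$$
\begin{cases}
\Delta\hat x^i_{t|t}=\Delta\hat x^i_{t|t-1}+L^c_t(\Delta y^i_t-C_t\Delta\hat x^i_{t|t-1}),\\
\Delta\hat x^i_{t+1|t}=A_t\Delta\hat x^i_{t|t}+B_t\Delta u^i_t,\\
L^c_t=\Sigma^c_tC_t^\top(C_t\Sigma^c_tC_t^\top+S_t\Sigma^{v,c}_tS_t^\top)^\dagger,\\
\Sigma^c_{t+1}=A_t(\mathbf I-L^c_tC_t)\Sigma^c_tA_t^\top+E_t\Sigma^{w,c}_tE_t^\top,
\end{cases}\tag{8}
$$
with $\Delta\hat x^i_{1|0}=\mathbb E[\Delta x^i_1]$ and $\Sigma^c_1=E_0\Sigma^{w,c}_0E_0^\top$.

*Proof.* By Lemma 1 and linearity of the known parts, it suffices to treat zero actions and centered sources. Expand $\mathbf x_t$ and $\mathbf y_t$ as in (5), with coefficients $\chi^\nu_t$ and $\gamma^\nu_t$. By linear independence of $\mathcal U$, each pair $(\chi^\nu,\gamma^\nu)$ obeys (7), driven by the coefficients $\xi^\nu$ of the sources.

These $n-k$ systems and the system (6) are therefore mutually independent. Their outputs together are an invertible function of $\mathbf y_{1:t}$. Hence the conditional mean of each state given $\mathbf y_{1:t}$ equals its conditional mean given its own outputs. This proves the claim for $z_t$.

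If $i$ lies in the support of block $c$, then
$$\Delta x^i_t=\sum_{\nu\in\mathcal U_c}\nu_i\chi^\nu_t,\qquad \Delta y^i_t=\sum_{\nu\in\mathcal U_c}\nu_i\gamma^\nu_t.$$
For a block with one vector, $\nu_i\ne0$ and the claim follows. For a larger block, every $\chi^\nu$ is estimated by the same linear Kalman filter. Summing these estimates with weights $\nu_i$ gives (8). The result is a function of $\Delta y^i_{1:t}$, so it is also the conditional mean given $\Delta y^i_{1:t}$. Finally, if $i$ lies in no support, then $\Delta x^i_t=0$. ∎

### C. Step 3: Test plants

The following assumption is used only for the converse. It is in force in Steps 3–5.

**Assumption 2.** We have $k\le n-2$ and $\alpha_i\neq0$ for all $i$. Every source has a positive, locally Lipschitz density $p$ with $\int|\nabla p|<\infty$.

The density condition covers nondegenerate Gaussian laws, their finite mixtures, and products of Laplace or logistic laws.

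For a joint vector $\boldsymbol\omega$, let $\omega_{[r]}\in\mathbb R^n$ collect the $r$-th coordinates of all agents. For a source, put $\Gamma(\boldsymbol\omega)=\operatorname{Cov}(\omega_{[1]})\succ0$. A *test pair* $(\boldsymbol\omega,\eta)$ is one of the following, where $0\le\tau<t$:

- (T1) $\boldsymbol\omega=\mathbf w_\tau$ and $\eta=v_{t,[1]}$;
- (T2) $\boldsymbol\omega=\mathbf w_\tau$ and $\eta=(\mathbf I+\Pi)v_{t,[1]}$;
- (T3) $\boldsymbol\omega=\mathbf v_t$ and $\eta=w_{\tau,[1]}-\mathbb E[w_{\tau,[1]}]$.

Let $d$ be the dimension of $\omega^i$. For $r\in\mathbb N_d$ and $\epsilon>0$, set
$$\mathbf Y=\boldsymbol\omega+\epsilon\,\eta\otimes e_r.$$
This vector has a positive density, so its null sets are the Lebesgue null sets.

Call $\phi:\mathbb R^{nd}\to\mathbb R^n$ *local* if, for each $i$, the entry $\phi_i(\mathbf Y)$ agrees almost everywhere with a Borel function of $(Y^i,\bar{\mathbf Y})$. Call it *strongly local* if, in addition, $F^\top\phi(\mathbf Y)$ agrees almost everywhere with such a function for each $i$.

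**Lemma 3 (Locality of the centralized estimate).** If (P1) or (P2) holds, then $\hat\eta_\epsilon=\mathbb E[\eta\mid\mathbf Y]$ is strongly local for every test pair, every $r$ and every $\epsilon>0$.

*Proof.* Let $q=w_{\tau,[r]}$ in cases (T1) and (T2), and let $q=w_{\tau,[1]}$ in case (T3). Fix $\beta\in\{0,1\}$ and a vector $b\in\mathbb R^k$ that is zero or has unit length.

We construct a plant with $T=t+2$, $d_u=1$ and $d_y=d$. Its local state consists of a memory of the same dimension as $w^i_\tau$ and a scalar mailbox. Matrices not specified below are zero.

- $E_\tau$ loads $w^i_\tau$ into the memory. For $\tau<s\le t$, the matrix $A_s$ keeps the memory and clears the mailbox.
- $C_t,S_t,\bar S_t$ are chosen so that $y^i_t=Y^i$. Case (T2) uses $\bar S_t=S_t$. In case (T3) the equality holds up to a deterministic shift, which does not affect information.
- $B_t$ writes $\beta u^i_t$ into the mailbox, and $C_{t+1}$ displays the mailbox in the first entry of $y^i_{t+1}$.
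- $A_{t+1}$ and $B_{t+1}$ give $x^i_T=(q_i-u^i_{t+1})e_1$.
- $R_s=1$ for all $s$, $Q_T=\mathbf I$ and $\bar Q_T=2bb^\top\otimes\mathbf I$.

The matrix $\Pi_b=Fbb^\top F^\top/n$ is an orthogonal projection, and
$$nJ=\Phi(\mathbf u_{t+1})+\sum_{s\ne t+1}\mathbb E|\mathbf u_s|^2,\qquad\Phi(a)=\mathbb E\big[(q-a)^\top(\mathbf I+2\Pi_b)(q-a)+|a|^2\big].$$
Put $\hat q=\mathbb E[q\mid\mathbf Y]$. Every square-integrable function $a$ of $\mathbf Y$ satisfies
$$\Phi(a)\ge\Phi(a^*)+2\,\mathbb E|a-a^*|^2,\qquad a^*=\big(\tfrac12\mathbf I+\tfrac14\Pi_b\big)\hat q.\tag{9}$$
We claim that the infimum of $\Phi$ over local functions equals $\Phi(a^*)$.

Under (P2), take $\beta=0$. All observations other than $\mathbf y_t$ vanish, and the claim is exactly $J^*=J^c$.

Under (P1), take $\beta=1$. There is no state cost at time $t+1$, and $A_{t+1}B_t=0$. Hence $P_{t+1}B_t=0$ and $\bar P_{t+1}\mathbf B_t=0$, so $\theta_t=0$ and $\bar\theta_t=0$. Every separated strategy therefore has $\mathbf u_t=0$, and its action $\mathbf u_{t+1}$ is local. It remains to show that $nJ^*\le\Phi(a^*)$.

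Partition $\mathbb R^d$ into $M$ Borel cells, and let $\iota_i\in\{0,\dots,M-1\}$ label the cell containing $Y^i$. Let agent $i$ play $u^i_t=\delta M^i\iota_i/\alpha_i$ with $\delta>0$. The first entry of $\bar y^1_{t+1}$ is then $(\delta/n)\sum_iM^i\iota_i$, which reveals every label. The agents can thus play $\mathbf u_{t+1}=\mathbb E[a^*\mid\iota_{1:n}]$, with zero actions at the remaining times. Let $\delta\to0$, and then refine the partition along a nested sequence that generates the Borel sets. Martingale convergence in $L^2$ gives $nJ^*\le\Phi(a^*)$, and the claim follows.

Local functions form a closed subspace of $L^2$, so (9) implies that $a^*$ is local. Taking $b=0$ shows that $\hat q$ is local. Consequently $\Pi_b\hat q$ is local for every unit vector $b$. Its $i$-th entry is $(F_ib)\,b^\top F^\top\hat q/n$. Since $F_i\ne0$, the unit vectors with $F_ib\ne0$ span $\mathbb R^k$. Hence $\hat q$ is strongly local.

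Finally, $\hat\eta_\epsilon=(Y_{[r]}-\hat q)/\epsilon$ in cases (T1) and (T2), and $\hat\eta_\epsilon=\hat q-\mathbb E[q]$ in case (T3). Both expressions are strongly local. ∎

### D. Step 4: Small-noise limit

Write $\nabla_r$ for the gradient with respect to the $n$ variables $\omega_{[r]}$.

**Lemma 4 (Locality of the score).** Suppose that (P1) or (P2) holds. For a test pair, let $p$ be the density of $\boldsymbol\omega$ and let $\Gamma=\operatorname{Cov}(\eta)$. Then $\Gamma\nabla_r\log p$ is strongly local for every $r$.

*Proof.* The density of $\mathbf Y$ is $p_\epsilon(y)=\mathbb E[p(y-\epsilon\eta\otimes e_r)]$, and $p_\epsilon\to p$ in $L^1$ as $\epsilon\to0$. Since $\eta$ is centered and independent of $\boldsymbol\omega$, Bayes' rule gives
$$\frac{\hat\eta_\epsilon(y)\,p_\epsilon(y)}{\epsilon}=\mathbb E\Big[\eta\,\frac{p(y-\epsilon\eta\otimes e_r)-p(y)}{\epsilon}\Big].\tag{10}$$

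Assumption 2 implies $p\in W^{1,1}$. For each fixed $h$, the quotient $(p(\cdot-\epsilon h)-p)/\epsilon$ therefore converges in $L^1$ to $-h^\top\nabla p$, and its $L^1$ norm is at most $|h|\int|\nabla p|$. As $\mathbb E|\eta|^2<\infty$, dominated convergence shows that (10) converges in $L^1$ to $-\Gamma\nabla_rp$.

Along a sequence $\epsilon\to0$, it follows that $\hat\eta_\epsilon/\epsilon\to-\Gamma\nabla_r\log p$ almost everywhere. Strong locality is preserved by such limits, so Lemma 3 completes the proof. ∎

### E. Step 5: Factorization of the density

Given $\Gamma\succ0$, equip $\mathbb R^n$ with the inner product $h^\top\Gamma^{-1}h'$. Orthogonality, length and adjoints in this step refer to it. A *splitting* is a decomposition of $\mathcal K$ into nonzero, mutually orthogonal subspaces with disjoint supports.

**Lemma 5 (Finest splitting).** There is a unique splitting $\mathcal K=\bigoplus_c\mathcal K_c$ that refines every other one. If a linear map $N:\mathcal K\to\mathcal K$ and its adjoint are both restrictions of real diagonal matrices, then $N$ acts as a scalar on each $\mathcal K_c$.

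*Proof.* On $\mathcal K$, the projection onto a member of a splitting is multiplication by the indicator of its support. The projections of two splittings therefore commute, and the nonzero intersections of their members form a splitting that refines both. A splitting with the largest number of members must then refine all others.

The map $N$ commutes with its adjoint, so its eigenspaces are orthogonal. It is the restriction of a real diagonal matrix to an invariant subspace, so these eigenspaces span $\mathcal K$ and have disjoint supports. They form a splitting, which the finest one refines. ∎

Define
$$G_\Gamma=n\Gamma F(F^\top\Gamma F)^{-1}.\tag{11}$$
This is the unique matrix $G$ with $F^\top G=n\mathbf I$ whose range is the orthogonal complement of $\mathcal K$. A frame is *adapted* to $\Gamma$ if $G=G_\Gamma$ and each block $\mathcal U_c$ is an orthogonal basis of $\mathcal K_c$ whose vectors have equal length.

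**Proposition 1 (Locality forces factorization).** Let $\boldsymbol\omega$ be a source with density $p$, and let $\Gamma\succ0$. Suppose that $\Gamma\nabla_r\log p$ is strongly local for every $r$. Then $\boldsymbol\omega$ factorizes in every frame adapted to $\Gamma$. Moreover, $\Gamma(\boldsymbol\omega)$ and $\Gamma$ have the same adapted frames.

*Proof.* Put $\ell=\log p$. If $\nu\in\mathcal K$ and $\nu_i=0$, translation along $\nu\otimes e_s$ leaves $(Y^i,\bar{\mathbf Y})$ unchanged. Thus $(\Gamma\nabla_r\ell)_i$ and $F^\top\Gamma\nabla_r\ell$ are invariant almost everywhere under these translations. Since $\ell$ is locally Lipschitz, the invariances survive convolution with a smooth compactly supported kernel. We first work with such a convolution, still denoted by $\ell$.

Let $H_{rs}$ be the $n\times n$ matrix with entries $\partial^2\ell/\partial\omega^i_r\partial\omega^j_s$ at a given point, and let $N_{rs}=\Gamma H_{rs}$. Differentiating the invariances gives
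$$\nu\in\mathcal K,\ \nu_i=0\quad\Longrightarrow\quad(N_{rs}\nu)_i=0\ \text{ and }\ F^\top N_{rs}\nu=0.\tag{12}$$

Because $\dim\mathcal K\ge2$, two of the coordinate functionals are linearly independent on $\mathcal K$, and their kernels span $\mathcal K$. The second relation in (12) therefore gives $N_{rs}\mathcal K\subseteq\mathcal K$. The first says that the functional $\nu\mapsto(N_{rs}\nu)_i$ on $\mathcal K$ is a multiple of $\nu\mapsto\nu_i$. Hence $N_{rs}$ acts on $\mathcal K$ as a diagonal matrix. Its adjoint on $\mathcal K$ is $N_{sr}$, since $H_{rs}^\top=H_{sr}$. Lemma 5 now yields scalars $\kappa^c_{rs}$, depending on the point, such that
$$H_{rs}\nu=\kappa^c_{rs}\,\Gamma^{-1}\nu\qquad\text{for all }\nu\in\mathcal K_c.\tag{13}$$

Fix an adapted frame and use the coordinates (5). By (13), $h^\top H_{rs}\nu=0$ whenever $\nu\in\mathcal U$ and $h$ is any other basis vector, including a column of $G$. All mixed derivatives between $\xi^\nu$ and the other coordinates vanish, so
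$$\ell=\ell_0(\bar{\boldsymbol\omega})+\sum_{\nu\in\mathcal U}\ell_\nu(\xi^\nu),\qquad\ell_\nu(0)=0.\tag{14}$$
For distinct $\nu,\nu'$ in one block, (13) and the equality of their lengths give $\nabla^2\ell_\nu(\xi^\nu)=\nabla^2\ell_{\nu'}(\xi^{\nu'})$ at every point. The two arguments vary independently. Hence these functions are quadratic polynomials with the same Hessian.

We now remove the smoothing. The convolutions converge pointwise to $\log p$. Each summand in (14) is recovered by setting the other arguments to zero, so the summands converge as well. The quadratic ones lie in a finite-dimensional space, and their limits are again quadratic with a common Hessian in each block. Thus $p$ is a product density in these coordinates. Integrability makes the common Hessians negative definite, which proves the factorization.

In these coordinates, the covariance of $\omega_{[1]}$ is block diagonal and is a positive multiple of the identity on each $\mathcal U_c$. For the inner product defined by $\Gamma(\boldsymbol\omega)$, the range of $G$ and the spaces $\mathcal K_c$ are therefore again mutually orthogonal. On each $\mathcal K_c$, the two inner products are proportional, so neither admits a finer splitting. Hence $\Gamma(\boldsymbol\omega)$ and $\Gamma$ have the same matrix (11), the same finest splitting and the same adapted frames. ∎

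## IV. Main results

### A. Solution of Problem 1

**Theorem 1 (Optimal control and separation for matched noise).** Let the noise model be matched to $F$. For every plant and every $n$, the strategy
$$
\begin{aligned}
u^{*,i}_t&=\theta_t\hat x^i_t+(F_i\otimes\mathbf I)(\bar\theta_t-\mathbf I_k\otimes\theta_t)z_t,\\
\hat x^i_t&=\Delta\hat x^i_{t|t}+(G_i\otimes\mathbf I)z_t
\end{aligned}\tag{15}
$$
is admissible under IDSS and has cost $J^*=J^c$. The gains are given by the two Riccati equations (3). The estimates $z_t\in\mathbb R^{kd_x}$ and $\Delta\hat x^i_{t|t}\in\mathbb R^{d_x}$ are given by the filters of (6) and (7), with inputs
$$\bar{\mathbf u}_t=\bar\theta_tz_t,\qquad\Delta u^i_t=u^{*,i}_t-(G_i\otimes\mathbf I)\bar\theta_tz_t.$$
For a block with at least two vectors, the local filter is the Kalman filter (8).

*Proof.* By Lemmas 1 and 2, equation (15) describes an optimal centralized strategy. Its actions are square integrable by induction. Since $\frac1n(F^\top\otimes\mathbf I)\hat{\mathbf x}_t=z_t$, taking the regressions of (15) gives $\bar{\mathbf u}_t=\bar\theta_tz_t$.

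By induction on $t$, both $z_t$ and $\bar{\mathbf u}_t$ are functions of $\bar{\mathbf y}_{1:t}$. Agent $i$ can compute $\Delta y^i_t$ from its observations. A second induction shows that $\Delta\hat x^i_{t|t}$, $u^{*,i}_t$ and $\Delta u^i_t$ are functions of $(y^i_{1:t},\bar{\mathbf y}_{1:t})$. Thus the strategy is admissible under IDSS, and $J^*=J^c$. ∎

**Corollary 1 (Arbitrary correlation and common factors).** Let $D\in\mathbb R^{n\times n}$ be positive definite, and let $\Lambda\in\mathbb R^{n\times\rho}$ with $\rho\ge0$. Suppose that every source has the form
$$\boldsymbol\omega=\boldsymbol\omega'+(\Lambda\otimes\mathbf I)\boldsymbol\omega'',$$
where $\boldsymbol\omega'$ is Gaussian with covariance $D\otimes\Sigma$, and $\boldsymbol\omega''$ is independent of $\boldsymbol\omega'$ with an arbitrary square-integrable law. This law and $\Sigma$ may depend on the source.

Choose $F$ so that its range is spanned by $\boldsymbol\alpha$, $D^{-1}\boldsymbol\alpha$ and the columns of $D^{-1}\Lambda$. Then $k\le\rho+2$, and Theorem 1 applies with $G=G_D$ and one local Kalman gain for all agents.

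*Proof.* The range of $G_D$ is that of $DF$, which contains $\boldsymbol\alpha$. Writing $\boldsymbol\alpha=G_Dh$ and applying $F^\top/n$ gives $h=e_1$.

Let the columns of $U$ be a basis of $\mathcal K$ with $U^\top D^{-1}U=\mathbf I$, and take them as a single block. Since $U^\top D^{-1}G_D=0$ and $U^\top D^{-1}\Lambda=0$, the stacked coefficients $\xi^\nu$ in (5) equal $(U^\top D^{-1}\otimes\mathbf I)\boldsymbol\omega'$. They are Gaussian with covariance $\mathbf I\otimes\Sigma$. Their covariance with $(F^\top\otimes\mathbf I)\boldsymbol\omega'$ is $U^\top F\otimes\Sigma=0$, so they are independent of $\bar{\boldsymbol\omega}$. Hence the noise is matched. ∎

For $\rho=0$, the agents share only the two regressions with weights $\boldsymbol\alpha$ and $D^{-1}\boldsymbol\alpha$. The global filter is then a Kalman filter of dimension at most $2d_x$, with noise covariances $n^{-2}F^\top DF\otimes\Sigma$. No sparsity or spectral condition is imposed on $D$.

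If the cost involves only the first feature, as in [1], then $\bar\theta_t=\operatorname{diag}(\bar\theta^1_t,\theta_t,\dots,\theta_t)$. The control law becomes
$$u^{*,i}_t=\theta_t\hat x^i_t+\alpha_i(\bar\theta^1_t-\theta_t)(e_1^\top\otimes\mathbf I)z_t,$$
with the same Riccati equations as in [1]. The case $D=\mathbf I$, $\rho=0$ recovers the main theorem of [1].

**Remark 1.** When the deep noise is non-Gaussian, the global filter is generally nonlinear and need not have a finite-dimensional recursion. The state that it estimates still has dimension $kd_x$. The same comment applies, with dimension $d_x$, to the local filter of a one-vector block.

### B. Solution of Problem 2

**Theorem 2 (Converse separation principle).** Under Assumption 2, the following are equivalent:

1. the separation property (P1) holds;
2. the centralized performance property (P2) holds;
3. the noise model is matched to $F$.

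*Proof.* Theorem 1 shows that item 3 implies items 1 and 2. Suppose now that item 1 or 2 holds. By Lemma 4, Proposition 1 applies to every test pair with $\Gamma=\operatorname{Cov}(\eta)$.

The pairs (T1) show that $\Gamma(\mathbf w_\tau)$ and $\Gamma(\mathbf v_t)$ have the same adapted frames whenever $\tau<t$. Every $\mathbf v_t$ is paired with $\mathbf w_0$, and every $\mathbf w_\tau$ is paired with $\mathbf v_{\tau+1}$. All these matrices therefore have the same adapted frames. Fix one such frame $(G,\mathcal U)$. Every $\mathbf w_\tau$ factorizes in it by (T1), and every $\mathbf v_t$ factorizes in it by (T3).

It remains to prove that $Ge_1=\boldsymbol\alpha$. By (T2), the frame is also adapted to $\Gamma'=(\mathbf I+\Pi)\Gamma(\mathbf v_1)(\mathbf I+\Pi)$. The matrices $(\mathbf I+\Pi)F$ and $F$ have the same range, so (11) gives
$$\operatorname{range}G=\operatorname{range}(\Gamma'F)=(\mathbf I+\Pi)\operatorname{range}G.$$
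Consequently $\Pi Ge_1=\boldsymbol\alpha$ lies in the range of $G$. Writing $\boldsymbol\alpha=Gh$ and applying $F^\top/n$ gives $h=e_1$. ∎

For the information structure of [1], the characterization takes a simple form.

**Corollary 2 (One shared regression).** Let $k=1$ and let Assumption 2 hold. Each of (P1) and (P2) is equivalent to the following condition. There is a matrix $D_0\succeq0$ whose kernel is spanned by $\boldsymbol\alpha$ such that, for every source, the vector $(\omega^i-\alpha_i\bar\omega^1)_{i\in\mathbb N_n}$ is independent of $\bar\omega^1$ and is Gaussian with a covariance of the form $D_0\otimes\Sigma$. In particular:

1. For noise that is independent across agents, the condition holds if and only if each source is Gaussian with the same covariance at all agents.
2. For the Gaussian noise of Corollary 1 with $\rho=0$, the condition holds if and only if $\boldsymbol\alpha$ is an eigenvector of $D$. For every other $D$, the second regression is needed.

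*Proof.* In a matched frame, $G=\boldsymbol\alpha$. A block with support of size $s$ contains at most $s-1$ vectors, because they are orthogonal to $\boldsymbol\alpha$ and no $\alpha_i$ vanishes. There are $n-1\ge2$ vectors in total, so there is exactly one block. Definition 1 then gives the stated condition with $D_0=\sum_\nu\nu\nu^\top$. Conversely, a factorization $D_0=UU^\top$ with $U$ of full column rank supplies the frame.

For item 1, the condition makes $\omega^i/\alpha_i-\omega^j/\alpha_j$ Gaussian for $i\neq j$. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian [11]. Applying it to scalar projections shows that every $\omega^i$ is Gaussian. The covariance of this difference with $\bar\omega^1$ is $(\operatorname{Cov}\omega^i-\operatorname{Cov}\omega^j)/n$, which must vanish. Sufficiency is Corollary 1 with $D=\mathbf I$.

For item 2, the required independence is equivalent to $(\mathbf I-\Pi)D\boldsymbol\alpha=0$. When it holds, one may take $D_0=(\mathbf I-\Pi)D(\mathbf I-\Pi)$. ∎

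The last result shows that the question of [1] has a negative answer for general noise, even if many more regressions are shared.

**Corollary 3 (Noise with no low-dimensional representation).** Let the influence factors and densities satisfy Assumption 2. Both (P1) and (P2) fail for every feature matrix with $k\le n-2$ in each of the following cases:

1. No eigenvector of $\Gamma(\mathbf w_0)\Gamma(\mathbf v_1)^{-1}$ is orthogonal to $\boldsymbol\alpha$ in the Euclidean sense.
2. Some source is independent across agents and non-Gaussian at every agent.

*Proof.* Suppose that (P1) or (P2) holds. Theorem 2 provides a matched frame, and we fix $\nu\in\mathcal U$.

Let $V$ be the basis matrix of the frame. For every source, $V^{-1}\Gamma(\boldsymbol\omega)V^{-\top}$ is block diagonal with a $1\times1$ block at $\nu$. Thus $\nu$ is an eigenvector of $\Gamma(\mathbf w_0)\Gamma(\mathbf v_1)^{-1}$. Since $\boldsymbol\alpha^\top\nu=0$, this excludes case 1.

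In case 2, we have $\xi^\nu=\sum_i\lambda_i\omega^i$ for a nonzero vector $\lambda$, and this sum is independent of $\sum_i\alpha_i\omega^i$. The Darmois–Skitovich theorem [11] states that if two linear forms in independent scalar variables are independent, then every variable with a nonzero coefficient in both is Gaussian. Applying it to scalar projections shows that $\omega^i$ is Gaussian whenever $\lambda_i\ne0$, a contradiction. ∎

Case 1 includes independent agents with pairwise distinct ratios $\Gamma(\mathbf w_0)_{ii}/\Gamma(\mathbf v_1)_{ii}$. It is an observability condition, and so it holds for all pairs of covariance matrices outside a proper algebraic subset.

**Remark 2.** Theorem 2 concerns one feature matrix that serves all plants. These include time-varying plants, plants with singular measurement noise, and costs that involve any of the $k$ features. For unmatched noise, the theorem does not exclude centralized performance for a particular plant or with messages tailored to that plant. It also does not compute the IDSS optimum in that case.

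## V. Conclusions

The decentralized optimal control theorem of [1] was extended from i.i.d. Gaussian noise to matched noise. An oblique gauge transformation showed that two shared regressions handle any positive definite correlation pattern that is a common Kronecker factor of Gaussian sources. Each non-Gaussian common factor requires at most one further regression. For regular positive densities, nonzero influence factors and $k\le n-2$, matching was also shown to be necessary, both for separation and for centralized performance across all plants. The corresponding classification for sources that are dependent across time remains open.
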